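\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\a{{\bf a}}\def\e{{\bf e}}\def\f{{\bf f}}\def\g{{\bf g}}\def\h{{\bf h}}
\def\u{{\bf u}}\def\v{{\bf v}}\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\i{{\rm i}}\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\N{\mathcal{N}}\def\tO{\widetilde O}

\title{Optimal One-Pass Training of Multilayer Perceptrons\\ on Unknown Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amplitude encoding stores an input of dimension $m$ on $\log m$ qubits, but weights stored in this way are hard to update and are disturbed when they are read. We show that a multilayer perceptron of any depth can nevertheless be trained on a stream of unknown real quantum states, each accessible only during its own step. The first layer, with $n$ neurons, is kept in a quantum register whose vacuum state is the Gaussian initialization. The algorithm reproduces the joint distribution of the entire classical training run, with noise of size $\epsilon$ in the first layer. When the weights grow at the rate of a perceptron, $T\ge n$ steps take $\tO(T^{3/2}\sqrt n/\epsilon^2)$ state preparations and ${\rm poly}(T,n,1/\epsilon,\log m)$ gates. In the worst case this number of preparations is optimal up to logarithms. We also prove a perceptron convergence theorem for quantum states. At margin $\gamma$, the perceptron makes $\tO(\gamma^{-2})$ mistakes, keeps $\tO(\gamma^{-2}\log m)$ qubits and uses $\tO(\gamma^{-1})$ preparations per sample, with only polylogarithmic dependence on the length of the stream. One-pass learning to error $\beta$ takes $\widetilde\Theta(\gamma^{-3}/\beta)$ preparations, while any learner whose trained model is classical needs $m^{\Omega(1)}$.
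\end{abstract}

\section{Introduction}

A neural network learns by adding corrections to its weights, one sample after another. When a sample $\x\in\R^m$ is stored in the amplitudes of a state $|x\rangle$, it is natural to store the weights in a quantum state too, and to look for a learning algorithm whose cost is logarithmic in $m$. There are two obstacles. Adding one amplitude-encoded vector to another is not a unitary operation, and reading a neuron disturbs the state that holds its weights.

In \cite{shao}, Shao proposed to train a perceptron, and a network with one hidden layer, without measuring the weights. For $T$ online updates of one output weight vector, with $n$ hidden neurons and precision $\epsilon$, the stated cost is $O(T^{3/2}\sqrt n\log(mn)/\epsilon^2)$. The cost of batch learning is exponential in the number of iterations, and deeper networks are left open. The update in Step 3.2$'$ of that paper adds two branches by a Hadamard gate. This costs a factor $1/\sqrt2$ that is absent from the stated recursion, and with this factor the useful amplitude decays exponentially. The weights must also be rebuilt from all earlier samples whenever they are used. So the question remains whether quantum weights can be maintained online, and at what cost.

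In \cite{allcock}, Allcock et al.\ trained deep networks with a cost proportional to $T^{3/2}$. They use classical data in quantum random access memory, and their cost is linear in the number of neurons, including the $m$ inputs. The linear classifiers of \cite{wiebe,li} also have classical data and a classical output. Coherent gradient descent \cite{rebentrost} is exponential in the number of steps, and the coherent inference of \cite{rattew} is exponential in the depth. If the samples are accessible only through their preparation circuits, the usual method keeps all the circuits and writes the weight as $\sum_t\alpha_t\x_t$. Gil-Fuster et al.\ \cite{gil} showed that one evaluation then takes $\Theta(\sum_t|\alpha_t|/\epsilon)$ queries. This gives order $T^2$ queries for $T$ updates, and $\gamma^{-2}$ queries per prediction for a perceptron of margin $\gamma$.

In this paper, each preparation circuit is available during one step only. We prove the following.
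\begin{itemize}
\item A network of any depth, with a Gaussian initialization of its first layer, can be trained with a number of gates polynomial in $\log m$ and in the number of steps. If the first layer grows like $\sqrt T$, then $\tO(T^{3/2}\sqrt n/\epsilon^2)$ preparations suffice for $T\ge n$ (Theorem \ref{t:mlp}). The error is measured in total variation over the whole run, so the training dynamics need not be stable.
\item The powers of $T$ and $n$ are optimal, and so is the power of $\epsilon$ when the initialization has scale $\epsilon$ (Theorem \ref{t:mlplow}). Thus the expression in \cite{shao}, read as a number of preparations, is the true cost of training the whole network.
\item A perceptron needs only $\tO(\gamma^{-1})$ preparations per sample, and its register grows only polylogarithmically with the number of predictions (Theorem \ref{t:perc}). The resulting learner is optimal up to logarithms. A classical model is exponentially more expensive in the number of input qubits (Theorem \ref{t:perclow}).
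\end{itemize}
The layers after the first are computed classically, so the running time is polynomial in their size.

The main idea is to store the square root of the \emph{probability density} of the weights. An update is then a translation, which is unitary. Reading a neuron disturbs the register exactly as Bayes' rule changes the density, so the disturbance causes no error. It only increases the number of excitations, which governs the cost.

Several ingredients are known. The identification of Gaussian space with bosonic Fock space is classical \cite{janson}, and our readings are nondemolition measurements \cite{caves}. Keeping a purified random object in compressed form is Zhandry's idea \cite{zhandry}; see \cite{alagic} for random states and \cite{bostanci} for a bosonic version. Coherent states were used to encode vectors in \cite{arrazola}. We read all neurons at once by Jordan's method \cite{jordan}, as in \cite{chj}. The reuse of a state under noisy measurements is studied in \cite{ar}.

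Section \ref{s:reg} defines the register, and section \ref{s:op} implements its operations. Section \ref{s:perc} treats the perceptron, and section \ref{s:mlp} treats the multilayer perceptron.

{\bf Notation.} Vectors are bold and $\e_j$ are the standard basis vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The sigmoid is $\varphi(z)=1/(1+e^{-z})$. The symbol $\tO$ hides powers of logarithms of all parameters except $m$. Throughout, $0<\delta<1/4$.

\section{A quantum register for weights}\label{s:reg}

The inputs are unit vectors $\x_1,\ldots,\x_T\in\R^m$. They and their labels are fixed before the run, and they may repeat. The algorithm is given unitaries with $U_t|0\rangle=|x_t\rangle$, and it must work for every such choice. A \emph{call} is one controlled use of $U_t$ or $U_t^\dag$. A \emph{one-pass} algorithm calls $U_t$ only during step $t$. It may decide from its measurement outcomes when to end the step.

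The register for an $n\times m$ weight matrix $W$ is $\mathcal F=L^2(\R^{n\times m})$. Let $\Omega$ be the square root of the standard Gaussian density, and set $b_{ij}=W_{ij}/2+\partial/\partial W_{ij}$. The Hermite functions form an orthonormal basis $|\nu\rangle$, indexed by matrices $\nu$ of nonnegative integers. The state with $\nu=0$ is $\Omega$, and $b_{ij}|\nu\rangle=\sqrt{\nu_{ij}}\,|\nu-\e_{ij}\rangle$. For unit vectors $\v\in\R^n$ and $\x\in\R^m$, define
\[
b_{\v,\x}=\sum_{i,j}v_ix_jb_{ij},\qquad
q_{\v,\x}=b_{\v,\x}+b_{\v,\x}^\dag,\qquad
p_{\v,\x}=\i(b_{\v,\x}^\dag-b_{\v,\x}).
\]
Then $q_{\v,\x}$ is multiplication by $\v\cdot W\x$, and $\exp(-\i a\,p_{\v,\x}/2)$ translates $W$ by $a\v\x^{\sf T}$. The commuting operators
\[
\N=\sum_{i,j}b_{ij}^\dag b_{ij},\qquad \N_\v=\sum_jb_{\v,\e_j}^\dag b_{\v,\e_j}
\]
count all excitations, and those in the row direction $\v$. A basis state with $\N\le K$ is a sorted list of at most $K$ pairs $(i,j)$, so it takes $O(K\log(nm))$ qubits. The state $\Omega$ is the empty list.

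Consider a classical process in which $W$ starts as a standard Gaussian matrix. Each operation is either an observation $z$, drawn with density or probability $P(z|W)$, or a translation of $W$. It is chosen from the \emph{record} of the earlier operations and observations. The \emph{ideal register} starts in $\Omega$ and performs the same translations. For an observation, it performs the measurement whose Kraus operators are the multiplications by $\sqrt{P(z|W)}$.

\begin{proposition}\label{p:bayes}
The classical process and the ideal register produce records with the same distribution. Given the record, the register is in the state $\sqrt\pi$, where $\pi$ is the conditional density of the current $W$.
\end{proposition}

\begin{proof}
This holds initially and is preserved by translations. In the state $\sqrt\pi$, the outcome $z$ has density $\int P(z|W)\pi(W)\,dW$. It leaves a state proportional to $\sqrt{P(z|W)\pi(W)}$, in agreement with Bayes' rule.
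\end{proof}

To store this register we must show that it has few excitations. For Gaussian densities this is a direct computation.

\begin{proposition}\label{p:gauss}
Let $\pi$ be a Gaussian density, in any dimension, with mean $\mu$ and covariance $(I+A)^{-1}$, where $A\succeq0$. If $E\ge\max\{1,\|\mu\|^2+{\rm tr}A\}$, then $\Pr[\N\ge k]\le2^{1-k/E}$ in the state $\sqrt\pi$.
\end{proposition}

\begin{proof}
Rotations preserve $\N$, so we may take $A$ diagonal. The state is then a product. For one coordinate, with mean $\mu_j$ and variance $c=1/(1+A_{jj})$, Mehler's formula and a Gaussian integral give
\[
\langle(1+2t)^{\N}\rangle=
\frac{\exp\big(t\mu_j^2/[2+2t(1-c)]\big)}{\sqrt{(1+t(1-c))(1-tA_{jj})}}
\le\frac{e^{t\mu_j^2/2}}{\sqrt{1-tA_{jj}}}
\]
for $t\ge0$ with $tA_{jj}<1$. At $t=1/(2E)$, the product over all coordinates is at most $\sqrt2e^{1/4}<2$. Now use Markov's inequality and $1+1/E\ge2^{1/E}$.
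\end{proof}

\section{Operations on the register}\label{s:op}

A circuit \emph{block-encodes} a matrix if that matrix is its block with all ancillas in $|0\rangle$. We use three standard facts.

(F1) Given a block-encoding of a Hermitian $A$ and a real polynomial $P$ of degree $D$ with $|P|\le1/2$ on $[-1,1]$, one can block-encode $P(A)$ to error $\delta$ with $O(D)$ uses. The circuit is computed in time ${\rm poly}(D,\log(1/\delta))$. If a fixed positive multiple of an isometry is block-encoded to error $\delta$, then $O(1)$ uses implement the isometry to error $O(\sqrt\delta)$ \cite{gslw}.

(F2) Suppose a function is analytic and bounded by $C$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho>1$. Then its Chebyshev truncation of degree $D$ has error at most $2C\rho^{-D}/(\rho-1)$ on $[-1,1]$ \cite[Theorem 8.2]{trefethen}.

(F3) For a sparse Hermitian $A$ with efficiently computable rows, $e^{\i A}$ can be implemented to error $\delta$ in time polynomial in the sparsity, the norm, the number of qubits and $\log(1/\delta)$ \cite{bck}.

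Call an efficiently computable $f=(f_0,f_1):\R\to\mathbb C^2$ \emph{$\kappa$-regular} if $\|f\|=1$ on $\R$, and $f$ extends analytically to $|{\rm Im}\,z|\le1/\kappa$ with $\|f\|\le3$. For self-adjoint $H$, let $f(H)$ be the isometry $\psi\mapsto|0\rangle f_0(H)\psi+|1\rangle f_1(H)\psi$. For example, $(e^{\i az},0)$ is $\kappa$-regular when $|a|\le\kappa$.

\begin{proposition}\label{p:op}
Let $\v$ be known, let $\x$ be given by its preparation unitary $U$, and let $H$ be $q_{\v,\x}$ or $p_{\v,\x}$. Let $f$ be $\kappa$-regular, where $\kappa\ge1$. Let $1\le K_0\le K_1$ and $\ell=\log(\kappa K_0/\delta)$. There is a number
\[
D=O\big(\kappa\ell(\sqrt{K_0}+\kappa\ell)\big)
\]
such that the following hold for all unit $\psi$ supported on $\N_\v\le K_0$ and $\N\le K_1$.

(a) The state $f(H)\psi$ is within $\delta$ of a vector supported on $\N\le K_1+D$.

(b) A circuit with $O(D)$ calls and ${\rm poly}(n,K_1,D,\log m)$ gates maps $\psi$ to $f(H)\psi$ with error at most $\delta$. It uses lists of length $O(K_1+D)$.
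\end{proposition}

\begin{proof}
Put $K=16(K_0+D)$, $\alpha=2\sqrt K$ and $\delta_0=c\delta^2$ for a small constant $c$. Apply (F2) to $f(\alpha z)$ with $\rho=1+1/(\kappa\alpha)$. This gives a polynomial $P$ of degree $D$ whose distance from $f$ on $[-\alpha,\alpha]$ is at most $12\kappa\alpha\,2^{-D/(\kappa\alpha)}$. The distance is below $\delta_0$ for $D=\lceil C\kappa\ell(\sqrt{K_0}+C\kappa\ell)\rceil$, with $C$ a large constant.

Outside the interval, the extremal property of Chebyshev polynomials gives $\|P(z)\|\le2(2|z|/\alpha)^D$. Therefore
\[
\|f(z)-P(z)\|\le\delta_0+3(2|z|/\alpha)^D\qquad(z\in\R).
\]
On $\N_\v\le k$, the operator $H$ has norm at most $2\sqrt{k+1}$. It raises $\N_\v$ by at most one and preserves $\N-\N_\v$. Hence $\|H^D\psi\|\le(\alpha/4)^D$, and
\begin{equation}\label{e:poly}
\|f(H)\psi-P(H)\psi\|\le\delta_0+3\cdot2^{-D}.
\end{equation}
This proves (a).

For (b), first let $\v=\e_1$. Let $\widetilde H$ be the compression of $H$ to $\N_\v\le K$, $\N-\N_\v\le K_1$. Then $\|\widetilde H\|\le\alpha$ and $P(\widetilde H)\psi=P(H)\psi$. By (\ref{e:poly}), it suffices to implement the isometry $f(\widetilde H)$. On this subspace consider the map
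\[
|\nu\rangle|0\rangle|0\rangle\ \mapsto\
\sum_j\sqrt{\frac{\nu_{1j}}K}\,|\nu-\e_{1j}\rangle|j\rangle|0\rangle
+\sqrt{1-\sum_j\frac{\nu_{1j}}K}\,|\nu\rangle|0\rangle|1\rangle .
\]
It needs no calls. We prepare an ancilla state with at most $K+1$ nonzero amplitudes, computed from the list, and then delete one pair $(1,j)$. The deletion is reversible because $j$ is kept. Following this map by $U^\dag$ on the second register block-encodes $b_{\v,\x}/\sqrt K$. Combining that circuit with its inverse block-encodes $\widetilde H/\alpha$ with two calls. Apply (F1) to the real and imaginary parts of the components of $P(\alpha z)/4$. A linear combination block-encodes a fixed multiple of $f(\widetilde H)$ to error $O(\delta_0)$, and the second part of (F1) finishes this case.

For general $\v$, rotate the rows of $W$ so that $\v$ becomes $\e_1$, and undo the rotation afterwards. (If $n=1$, absorb the sign of $\v$ into $f$.) The generator of the rotation is a known combination of the operators $\sum_jb_{ij}^\dag b_{i'j}$. It preserves $\N$ and has $O(n(K+K_1))$ nonzero entries per row on our lists. So (F3) implements the rotation without calls.
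\end{proof}

The positions of the calls in this circuit do not depend on $\v$ or $f$, and the other gates are efficiently computable from them. So $\v$ and the parameters of $f$ may be held in a quantum register.

\begin{remark}\label{r:hybrid}{\rm
We will replace at most $2T$ ideal operations by circuits, the last one first. Each circuit is then compared with its ideal operation on an ideal state. (A circuit acts on all of $\mathcal F$ if we first reset any register that does not hold a valid list.) If each replacement costs $O(\delta')$ in trace distance, the final records differ by $O(T\delta')$ in total variation. In the analysis we may also stop both runs when the record first enters a given bad set. This adds at most the ideal probability of stopping.
}\end{remark}

\section{Quantum training of Rosenblatt's perceptron}\label{s:perc}

\subsection{A perceptron with sigmoid decisions}

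Let $r_t\in\{\pm1\}$ be the label of $\x_t$. The samples have \emph{margin} $\gamma$ if some unit vector $\u$ satisfies $r_t\,\u\cdot\x_t\ge\gamma$ for all $t$. Start from a standard Gaussian vector $\w_0$. In step $t$, predict $y_t=\pm1$ with probability $\varphi(\pm\w_{t-1}\cdot\x_t)$. Then receive $r_t$, and add $r_t\x_t$ to the weight if $y_t\ne r_t$. Write $\Delta_t=\w_t-\w_0$.

Novikoff's argument \cite{novikoff} applies to this rule. Except with probability $2\delta$, we have $|\w_0\cdot\x_t|\le\sqrt{2\ln(2T/\delta)}$ for all $t$, and no mistake occurs at a step with $r_t\w_{t-1}\cdot\x_t>\ln(T/\delta)$. Then each mistake increases $\|\Delta\|^2$ by at most
\[
\lambda=1+2\ln(T/\delta)+2\sqrt{2\ln(2T/\delta)},
\]
and increases $\u\cdot\Delta$ by at least $\gamma$. After $k$ mistakes, $k^2\gamma^2\le\|\Delta\|^2\le k\lambda$. So throughout the run
\begin{equation}\label{e:nov}
k\le\lambda/\gamma^2,\qquad\|\Delta_t\|\le\lambda/\gamma .
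\end{equation}

\subsection{Simulation on a quantum computer}

Here $n=1$, and we drop the index $\v$. For real $z$ and $|y|\le1$, a direct calculation gives
\begin{equation}\label{e:sig}
|\varphi(z+\i y)|=\frac{\varphi(z)}{\sqrt{1-4\varphi(z)\varphi(-z)\sin^2(y/2)}}
\le\varphi(z)\big(1+y^2\varphi(z)\varphi(-z)\big).
\end{equation}
In particular, $f(z)=(\sqrt{\varphi(z)},\sqrt{\varphi(-z)})$ is $1$-regular.

\begin{description}
\item[Algorithm 1: One-pass training of a perceptron]
\item[Step 1] Start with the empty list. For $t=1,\ldots,T$, do Steps 2 and 3.
\item[Step 2] Apply $f(q_{\x_t})$ and measure the new qubit. Predict $y_t=1$ on outcome $0$, and $y_t=-1$ otherwise.
\item[Step 3] Receive $r_t$. If $y_t\ne r_t$, apply $\exp(-\i r_tp_{\x_t}/2)$.
\end{description}

Every prediction measures the register. The point of the next proof is that the number of excitations is controlled by the number of mistakes, which can be far smaller than $T$.

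\begin{theorem}[Perceptron convergence for quantum states]\label{t:perc}
On any stream of length $T$ and margin $\gamma$, Algorithm 1 makes $O(\gamma^{-2}\log(T/\delta))$ mistakes with probability at least $1-3\delta$. Each step takes $\tO(\gamma^{-1})$ calls and ${\rm poly}(\gamma^{-1},\log m,\log(T/\delta))$ gates. Between steps, it keeps $\tO(\gamma^{-2}\log m)$ qubits.
\end{theorem}

\begin{proof}
Let $M=\lfloor\lambda/\gamma^2\rfloor+1\ge2$. Fix a time, and let $\tau$ range over the sequences of predictions up to that time, cut off at the $M$-th mistake if there is one. Each $\tau$ determines the vectors $\Delta_t$. Define
\[
\Psi_\tau(\g)=\sqrt{\Pr[\tau\mid\w_0=\g]}=\prod_t\sqrt{\varphi\big(y_t(\g+\Delta_{t-1})\cdot\x_t\big)} .
\]
By proposition \ref{p:bayes}, the unnormalized ideal state with record $\tau$ is $\Psi_\tau\Omega$, translated by the current $\Delta$. We first count the excitations before this translation.

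The vector $\Psi=(\Psi_\tau)_\tau$ is analytic where $|{\rm Im}\,\g\cdot\x_t|\le M^{-1/2}$ for all $t$. For such a $\g$, run the classical process from $\w_0={\rm Re}\,\g$, and let $\pi_t$ be the conditional probability of a mistake in step $t$. The product $\varphi(z)\varphi(-z)$ in that step is at most $\pi_t$. So (\ref{e:sig}) gives
\[
\|\Psi(\g)\|^2\le\E\prod_t(1+\pi_t/M).
\]
If $k_t$ counts the mistakes up to step $t$, then $(1-1/M)^{k_t}\prod_{t'\le t}(1+\pi_{t'}/M)$ is a supermartingale, because $(1-\pi_t/M)(1+\pi_t/M)\le1$. Since $k_t\le M$,
\begin{equation}\label{e:strip}
\|\Psi(\g)\|^2\le(1-1/M)^{-M}\le4 .
\end{equation}

Now let $\g$ be real, and let $\zeta\in\mathbb C^m$ be a standard complex Gaussian vector. By (\ref{e:strip}), Cauchy's estimate in the direction $\zeta$ gives
\[
\|\partial_\zeta^k\Psi(\g)\|\le2\,k!\,M^{k/2}\max_t|\zeta\cdot\x_t|^k .
\]
We have $\E|\zeta\cdot\x_t|^{2k}=k!$ and $\E|\partial_\zeta^k\Psi_\tau|^2=k!\,\|\nabla^k\Psi_\tau\|_F^2$. Also $b_j(F\Omega)=(\partial_jF)\Omega$. Therefore
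\[
\sum_\tau\big\langle\Psi_\tau\Omega,\ \N(\N-1)\cdots(\N-k+1)\Psi_\tau\Omega\big\rangle
=\E_\g\sum_\tau\|\nabla^k\Psi_\tau(\g)\|_F^2\le4T(k!)^2M^k .
\]
By Markov's inequality, the states $\Psi_\tau\Omega$ have total squared norm at most $4T2^{-k}$ on $\N\ge k+2Mk^2$. Let $\delta'=c\delta/T$ for a small constant $c$. Some $k=O(\log(T/\delta))$ makes this squared norm at most $\delta'^2$.

Stop the run if (\ref{e:nov}) fails. On the remaining records the translation has length at most $\lambda/\gamma$. Apply proposition \ref{p:op}(a) in the direction of $\Delta$, with $\kappa=\lambda/\gamma$. It shows that the joint ideal state of record and register is within $O(\delta')$ of one with $\N\le K_0$, where $K_0=\tO(\gamma^{-2})$. This holds before every operation. Proposition \ref{p:op}(b), with $\kappa=1$, now implements Steps 2 and 3 to error $O(\delta')$ with $\tO(\sqrt{K_0})$ calls. Remark \ref{r:hybrid} completes the proof.
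\end{proof}

A \emph{learner} receives independent labelled samples and outputs a model, which may be a quantum state. The model predicts the label of a fresh sample by calling that sample's unitary. The learner has \emph{error} $\beta$ if the prediction is wrong with overall probability at most $\beta$, for every distribution of margin $\gamma$.

\begin{corollary}\label{c:pac}
There is a one-pass learner of error $\beta$ that makes $\tO(\gamma^{-3}/\beta)$ calls. Its model has $\tO(\gamma^{-2}\log m)$ qubits, and a prediction takes $\tO(\gamma^{-1})$ calls.
\end{corollary}

\begin{proof}
Run Algorithm 1 for a uniformly random number of steps in $\{0,\ldots,T-1\}$ and output the register. The error equals the expected number of mistakes in $T$ steps, divided by $T$. This is at most $M/T+3\delta$. Take $\delta=\beta/6$ and $T=\tO(\gamma^{-2}/\beta)$.
\end{proof}

\begin{remark}{\rm
Fidelity kernels are covered when the complex conjugate of the feature circuit is available. Indeed, the states $|\phi\rangle|\bar\phi\rangle$ are real in the basis of vectorized Pauli operators, and their inner products are $|\langle\phi|\phi'\rangle|^2$.
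}\end{remark}

\subsection{Lower bounds}

We need a form of the adversary argument \cite{bbbv,ambainis}. Suppose the calls depend on a uniform string $\h\in\{\pm1\}^B$. Keep $\h$ in an extra register in uniform superposition, so that a call is a unitary $U$ controlled by $\h$. Let $F_j$ flip $h_j$, and put $\mathcal D=\sum_j(I-F_j)/2$. The commutator of $\mathcal D$ with multiplication by $h_j$ has norm one.

\begin{proposition}\label{p:adv}
Suppose every call satisfies $\|[\mathcal D,U]\|\le\theta$. Suppose that after $Q$ calls, for each $j$, some measurement of the algorithm's state guesses $h_j$ with probability $1/2+c_j$. Then $Q\ge\theta^{-1}\sum_jc_j^2$.
\end{proposition}

\begin{proof}
Purify the algorithm. A direct sum of calls obeys the same commutator bound, so adaptive choices of the call are covered. The expectation of $\mathcal D$ starts at zero, and only calls change it, each by at most $\theta$. Let $\psi_\h$ be the final state, and let $\h^j$ be $\h$ with bit $j$ flipped. The final expectation is $\frac14\sum_j\E\|\psi_\h-\psi_{\h^j}\|^2$, and $|c_j|\le\frac12\E\|\psi_\h-\psi_{\h^j}\|$.
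\end{proof}

\begin{theorem}\label{t:perclow}
Let $\gamma\le1/3$, $\beta\le1/16$ and $m\ge\gamma^{-2}$. For learners of error $\beta$, the following hold.

(a) A one-pass learner makes $\Omega(\gamma^{-3}/\beta)$ calls.

(b) A learner with unrestricted access to its samples during training makes $\Omega(\gamma^{-3})$ calls. Its model has $\Omega(\gamma^{-2})$ qubits, and a prediction takes $\Omega(\gamma^{-1})$ calls.

(c) If the model is a classical string, of any length, then training and one prediction together take $\Omega((m/\log m)^{1/5})$ calls.
\end{theorem}

\begin{proof}
Let $B=\lfloor1/(2\gamma^2)\rfloor\ge4$ and $\theta=\arcsin(2/\sqrt B)$. For $\h\in\{\pm1\}^B$ and $0<\rho\le1$, define a distribution $\mu_\h$ as follows. Choose a type $j\in\{1,\ldots,B\}$, a sign $\sigma$ and a label $r$, all uniformly. If $\sigma=h_j$, the sample is \emph{rare} with probability $\rho$. All other samples are \emph{common}. Set
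\[
\x=r\sigma\e_j\quad\text{(rare)},\qquad
\x=r(\sigma\cos\theta\,\e_j+\sin\theta\,\e_0)\quad\text{(common)}.
\]
The unit vector $(\e_0+\h/\sqrt B)/\sqrt2$ has margin at least $1/\sqrt{2B}\ge\gamma$. For a rare sample use a unitary $V$ that depends only on $\x$. For a common sample use $RV$, where $R$ rotates $r\sigma\e_j$ towards $r\e_0$ by $\theta$.

A test sample is rare with probability $\rho/2$. In that case it is $\pm\e_j$ with a uniform sign, and predicting its label is the same as guessing $h_j$. So if $\rho\ge8\beta$, the model guesses $h_j$ with probability at least $3/4$, on average over $\h$ and $j$.

(a) Take $\rho=8\beta\le1/2$. Let $\mu_\h^j$ be the distribution in which samples of type $j$ are always common. It does not depend on $h_j$, so a model trained on it guesses $h_j$ with probability $1/2$. Change the samples from $\mu_\h^j$ to $\mu_\h$ one at a time, starting with the first. When sample $t$ is changed, all earlier samples come from $\mu_\h$.

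The change replaces $RV$ by $V$ on an event of probability $\rho/(2B)$. By a hybrid argument over the calls in step $t$, the trace distance on that event is at most $\theta$ times the expected number of calls made with $RV$. Under $\mu_\h$, a common sample of type $j$ with $\sigma=h_j$ has probability $(1-\rho)/(2B)$. Summing over $t$, the two models are therefore within trace distance $\frac{\rho}{1-\rho}\theta Q_j$. Here $Q_j$ is the expected number of calls on samples of type $j$ under $\mu_\h$. Since $\sum_jQ_j\le Q$, averaging gives $1/4\le2\rho\theta Q/B$. Thus $Q=\Omega(B^{3/2}/\beta)$.

(b) Take $\rho=1$ and fix all the triples $(j,\sigma,r)$, which are independent of $\h$. Each unitary is $[I+\frac12(1-\sigma h_j)(R-I)]V$, so its commutator with $\mathcal D$ has norm at most $\theta/2$. Proposition \ref{p:adv} and convexity give $Q\ge B/(8\theta)$. By Nayak's bound \cite{nayak}, a state from which a uniformly chosen one of $B$ uniform bits can be guessed with probability $3/4$ has $\Omega(B)$ qubits. Finally, the oppositely labelled points $\sqrt{1-\gamma^2}\,\e_0\pm\gamma\e_1$ have preparation unitaries at distance $O(\gamma)$. Distinguishing them takes $\Omega(\gamma^{-1})$ calls.

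(c) Now let $B=m-1$ and $\x=r\h/\sqrt B$, supported on $\e_1,\ldots,\e_B$, with $r$ uniform. The margin is one. Use the reflection $U=I-(\e_0-\x)(\e_0-\x)^{\sf T}$. Given the training labels, the purified state after $Q$ calls is a polynomial of degree at most $2Q$ in $\h$. So it lies in a fixed space of dimension at most $m^{2Q}$. By Holevo's bound, the model has mutual information at most $2Q\ln m$ with $\h$.

Marton's inequality \cite{marton} says that a distribution on $\{\pm1\}^B$ with relative entropy $S$ from uniform can be coupled to the uniform one with expected Hamming distance at most $\sqrt{BS/2}$. Apply it conditionally on the model. We obtain a uniform $\h'$, independent of the model, whose test unitary $U'$ satisfies $\E\|U-U'\|=O((Q\ln m/m)^{1/4})$. With $U'$, the prediction is correct with probability $1/2$, because $r\h'$ is independent of $r$ given the model. A hybrid argument now gives $Q(Q\ln m/m)^{1/4}=\Omega(1)$.
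\end{proof}

Part (c) is related to the lower bound of \cite{all} for comparing two quantum states by classical communication.

\section{Quantum training of multilayer perceptrons}\label{s:mlp}

\subsection{The training process}

Let the first layer have $n$ neurons, and let $0<\epsilon\le s\le1$. The entries of $W_0$ are independent $N(0,s^2)$ variables. A \emph{training process} is
\begin{equation}\label{e:train}
\z_t=W_{t-1}\x_t+\epsilon\,\xi_t,\qquad W_t=W_{t-1}+\a_t\x_t^{\sf T}\qquad(t=1,\ldots,T).
\end{equation}
The $\xi_t$ are independent standard Gaussian vectors. The vector $\a_t\in\R^n$ is computed, by any classical rule, from $\z_1,\ldots,\z_t$ and the labels seen so far.

Back-propagation has this form at any depth and for any activation function. The biases and the later layers are part of the classical rule, and $\a_t$ is the gradient of the loss with respect to $\z_t$, multiplied by minus the learning rate. A batch step also has this form if each sample of the batch is presented twice, first to read it and then to update. The \emph{transcript} $(\z_t,\a_t)_{t\le T}$ determines all predictions, losses and later weights.

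Write $\Delta_t=W_t-W_0$. For $\Lambda\ge1$, call the process \emph{$\Lambda$-bounded} if, with probability at least $1-\delta$,
\begin{equation}\label{e:bounded}
\|\a_t\|\le\Lambda\sqrt n,\qquad\|\Delta_t\|\le\Lambda\sqrt{n+T}\qquad\text{for all }t.
\end{equation}
Every process with $\|\a_t\|\le A$, where $A\ge1$, is $A\sqrt T$-bounded. For sigmoid networks the factor $\sqrt T$ is not needed.

\begin{proposition}\label{p:sigmoid}
Suppose $a_{t,i}=g_{t,i}\varphi'(z_{t,i})$, where the back-propagated signals satisfy $\sum_i|g_{t,i}|\le A$ and $A\ge1$. Then the process is $\tO(A)$-bounded.
\end{proposition}

\begin{proof}
Both $\varphi'(z)$ and $|z\varphi'(z)|$ are at most $1/4$. So $\sum_i|a_{t,i}|\le A/4$ and $|\a_t\cdot\z_t|\le A/4$. Except with probability $\delta$, every coordinate of every $W_0\x_t+\epsilon\xi_t$ has size at most $2\sqrt{\ln(2nT/\delta)}$. Then
\[
\|\Delta_t\|_F^2-\|\Delta_{t-1}\|_F^2=2\a_t\cdot(\z_t-W_0\x_t-\epsilon\xi_t)+\|\a_t\|^2\le\tO(A^2).
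\]
Sum over $t$.
\end{proof}

\subsection{Simulation on a quantum computer}

Divide $W_t$, $\z_t$ and $\a_t$ by $s$. In these units $W_0$ is standard Gaussian and the noise has size $\sigma=\epsilon/s$. Let $\chi$ be the square root of the density of $N(0,\sigma^2I_n)$. The ideal reading has Kraus operators $\chi(\z-W\x_t)$. We implement it through a Fourier series, so that all neurons share the same calls.

Fix an accuracy $\delta'$ and let $\ell\ge\log(n/\delta')$. Let $C$ be a large constant and $Z\ge C\sqrt\ell$. Define
\[
G=\{\v\in(\pi/Z)\mathbb Z^n:\ \|\v\|_\infty\le C\sqrt\ell/\sigma\}.
\]
Let $\phi_\v(\z)=(2Z)^{-n/2}e^{\i\v\cdot\z}$ on the cube $[-Z,Z]^n$, and zero outside. Let $(c_\v)_{\v\in G}$ be the unit vector proportional to $(e^{-\sigma^2\|\v\|^2})$. The periodization of $\chi(\cdot-\y)$ has Fourier coefficients proportional to $e^{-\sigma^2\|\v\|^2-\i\v\cdot\y}$. Cutting off the Gaussian tails in $\z$ and in $\v$, one coordinate at a time, gives
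\begin{equation}\label{e:fourier}
\Big\|\chi(\cdot-\y)-\sum_{\v\in G}c_\v e^{-\i\v\cdot\y}\phi_\v\Big\|_{L^2(\R^n)}\le\delta'
\qquad\text{if }\|\y\|_\infty\le Z/2 .
\end{equation}

\begin{description}
\item[Algorithm 2: One-pass training of a multilayer perceptron]
\item[Step 1] Start with the empty list. For $t=1,\ldots,T$, do Steps 2--6.
\item[Step 2] Prepare a pointer in the product state $\sum_{\v\in G}c_\v|\v\rangle$.
\item[Step 3] Controlled on $\v\ne0$, apply $e^{-\i\v\cdot W\x_t}=\exp(-\i\|\v\|\,q_{\v/\|\v\|,\x_t})$.
\item[Step 4] Measure the pointer in the Fourier basis $|G|^{-1/2}\sum_\v e^{-\i\v\cdot\z}|\v\rangle$. Here $\z$ runs over a regular grid of $|G|$ points in the cube, shifted uniformly at random modulo $2Z$. Call the outcome $\z_t$.
\item[Step 5] Run the remaining layers forwards and backwards classically, and obtain $\a_t$.
\item[Step 6] If $\a_t\ne0$, apply $\exp(-\i\|\a_t\|\,p_{\a_t/\|\a_t\|,\x_t}/2)$.
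\end{description}

\begin{theorem}[One-pass training]\label{t:mlp}
Let the process (\ref{e:train}) be $\Lambda$-bounded, and put $\Gamma=\Lambda/s+s/\epsilon\le2\Lambda/\epsilon$. Algorithm 2 outputs a transcript whose distribution is within $3\delta$ of the classical one in total variation. It makes
\begin{equation}\label{e:cost}
\tO\big(\Gamma^2\,T\sqrt{n(n+T)}\big)
\end{equation}
calls. Apart from Step 5, it uses ${\rm poly}(n,T,\Gamma,\log m,\log(1/\delta))$ gates.
\end{theorem}

\begin{proof}
We first describe the ideal register after $t$ readings. The record determines the current translation $\Delta$. It also determines the vectors
\[
\z_k-\Delta_{k-1}\x_k=W_0\x_k+\sigma\xi_k\qquad(k\le t),
\]
and it gives no other information about $W_0$. So, given the record, the rows of $W$ are independent Gaussian vectors with a common covariance $(I+A_t)^{-1}$, where
\[
A_t=\sigma^{-2}\sum_{k\le t}\x_k\x_k^{\sf T},\qquad{\rm tr}A_t\le T/\sigma^2 .
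\]
The mean is $\Delta+M_t$, where $M_t$ is the conditional expectation of $W_0$.

As a random matrix, $M_t$ has independent centered Gaussian rows with covariance $I-(I+A_t)^{-1}$. This covariance is at most $I$ and has rank at most $T$. A standard Gaussian $n\times T$ matrix has norm above $\sqrt n+\sqrt T+u$ with probability at most $e^{-u^2/2}$ \cite{ds}. Hence, except with probability $\delta$,
\begin{equation}\label{e:mean}
\|M_t\|\le\sqrt n+\sqrt T+\sqrt{2\ln(T/\delta)}\qquad\text{for all }t.
\end{equation}
Stop the run if (\ref{e:bounded}) or (\ref{e:mean}) fails. This has ideal probability at most $2\delta$. Let $\delta'=c\delta/T$ for a small constant $c$, and let $\ell=\log(n\Gamma/\delta')$. On all remaining records,
\[
\|\Delta+M_t\|^2+{\rm tr}A_t\le E,\qquad\text{where }E=O(\Gamma^2(n+T)\ell).
\]

Fix such a record and any unit vector $\v$. Because the rows have a common covariance, they stay independent after a rotation that takes $\v$ to $\e_1$. The first row then has mean $(\Delta+M_t)^{\sf T}\v$. Apply proposition \ref{p:gauss} to this row with parameter $E$, and to the whole matrix with parameter $nE$. The register is within $\delta'$ of a state with
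\[
\N_\v\le K_0=O(E\ell),\qquad\N\le nK_0 .
\]
This holds for each $\v$ after conditioning on the record. In particular, it holds for the direction of $\a_t$.

The functions applied in Steps 3 and 6 are $\kappa$-regular with $\kappa=O(\Gamma\sqrt{n\ell})$. By proposition \ref{p:op}(b), each of these steps can be implemented to error $O(\delta')$ with
\[
\tO\big(\kappa(\sqrt{K_0}+\kappa)\big)=\tO\big(\Gamma^2\sqrt{n(n+T)}\big)
\]
calls. In Step 3 the branches with different $\v$ are orthogonal, so the same error bound holds for their superposition.

It remains to compare Steps 2--4 with the ideal reading. Their Kraus operators, with respect to Lebesgue measure, are $\sum_\v c_\v e^{-\i\v\cdot W\x_t}\phi_\v(\z)$. In the ideal state, each coordinate of $W\x_t$ is Gaussian, with mean of size at most $\sqrt E$ and variance at most one. Take $Z=C(\sqrt E+\sqrt\ell)$. Then $\|W\x_t\|_\infty\le Z/2$ except with probability $\delta'^2$, and (\ref{e:fourier}) bounds the error by $O(\delta')$. Proposition \ref{p:bayes} and remark \ref{r:hybrid} complete the proof.
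\end{proof}

For $T\ge n$ and $\Lambda=\tO(1)$, the cost (\ref{e:cost}) is $\tO(T^{3/2}\sqrt n/\epsilon^2)$. By proposition \ref{p:sigmoid}, this covers sigmoid networks of any depth whose back-propagated signals have bounded $\ell_1$ norm.

\subsection{A matching lower bound}

\begin{theorem}\label{t:mlplow}
Let $T\ge2$, $0<\epsilon\le s\le1$ and $m\ge2nT/s^2$. Suppose a one-pass algorithm reproduces the transcript of every $2$-bounded process to within $1/10$ in total variation. Then it makes
\[
\Omega\big(s^{-2}\,T\sqrt{n(n+T)}\big)
\]
calls, whatever its memory and running time.
\end{theorem}

\begin{proof}
We return to the original units. Put
\[
k=\min\{n,T-1\},\qquad L=\lfloor(T-1)/k\rfloor,\qquad d=\lfloor nL/s^2\rfloor,\qquad B=kd .
\]
Divide $B$ coordinates of $\R^m$ into $k$ blocks of size $d$. Let $\f_1,\ldots,\f_{T-1}$ be further standard basis vectors. There is room for them because $B\le nT/s^2$. For $\h\in\{\pm1\}^B$, let $\u_i$ be the restriction of $\h/\sqrt d$ to block $i$.

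Assign $L$ of the first $T-1$ steps to each neuron $i\le k$. In those steps, take
\[
\x_t=\cos\theta\,\f_t+\sin\theta\,\u_i,\qquad\a_t=\sqrt n\,\e_i,\qquad\theta=\arcsin(1/\sqrt L).
\]
This is Hebb's rule with label $\a_t$, or gradient descent on a linear loss. In the unassigned steps take $\x_t=\f_t$ and $\a_t=0$. The rows of $\Delta_t$ are orthogonal and have squared norm at most $2nL\le2(n+T)$. So the process is $2$-bounded.

Let $S_\h$ be the diagonal matrix with entries $h_j$ on the blocks and $1$ elsewhere. Let $R_t$ rotate $\f_t$ by $\theta$ towards the uniform unit vector of block $i$, and let $V_t|0\rangle=\f_t$. Then
\[
U_t=[I+S_\h(R_t-I)S_\h]V_t
\]
prepares $\x_t$. Since $\|[\mathcal D,S_\h]\|\le1$ and $\|R_t-I\|\le\theta$, we have $\|[\mathcal D,U_t]\|\le2\theta$.

In the last step take $\x_T=\e_j$ and $\a_T=0$, where $j$ is any coordinate in any block $i$. Its unitary does not depend on $\h$. The $i$-th entry of $\z_T$ is Gaussian, with mean $h_j\sqrt{nL/d}$ and variance $s^2+\epsilon^2\le2s^2$. Since $\sqrt{nL/d}\ge s$, its sign equals $h_j$ with probability more than $3/4$. The algorithm's output therefore gives $h_j$ with probability more than $5/8$.

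The state before the last step does not depend on $j$, so proposition \ref{p:adv} applies to it. It gives
\[
Q\ge\frac{B}{128\,\theta}=\Omega\big(s^{-2}\,kL\,\sqrt{n\cdot nL}\big).
\]
Finally, $kL\ge(T-1)/2$ and $nL\ge\max\{n,(T-1)/2\}$.
\end{proof}

For $\Lambda=2$ and $\epsilon\le s\le\sqrt\epsilon$, we have $\Gamma=\Theta(1/s)$. In this range Theorems \ref{t:mlp} and \ref{t:mlplow} agree up to logarithms. At $s=\epsilon$ and $T\ge n$, the cost is $\widetilde\Theta(T^{3/2}\sqrt n/\epsilon^2)$.

\section{Conclusions}

Weights can be kept in a quantum register, updated from unknown states and read repeatedly, without returning to earlier samples. Storing the square root of their density makes the update unitary and turns measurement disturbance into conditioning. This gives one-pass training at any depth, and a large-margin learner, with an optimal number of state preparations up to logarithms.

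Several questions remain. For $s>\sqrt\epsilon$, our bounds agree in $T$ and $n$ but not in $\epsilon$. We have not optimized the polynomial number of gates. The updates of the first layer must have the form $\a_t\x_t^{\sf T}$, which excludes optimizers that rescale individual coordinates of that layer. It would also be useful to know the optimal cost when only copies of the input states are given, and whether a similar register can hold hidden layers of exponential width.

\end{document}
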